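# Groupwise Standardization in Maximin-Projection Learning Needs Quadratically Many Bits of Coordination in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Summary.** Maximin-projection learning whitens the covariates of each group separately and carries a treatment rule to a new group on the whitened scale. Whitening is determined only up to a rotation. We ask how much information the groups must share for their whitened coordinates to have the same meaning. We consider $s$ centred elliptical covariates and a linear contrast function without intercept that is identical in all groups. The covariance matrices are known and lie within a factor $e^{\pm\epsilon}$ of that of the new group, with no bound on their condition numbers. A coordinator who sees all these matrices, but no outcomes, may announce $t$ bits. For fixed $\epsilon>0$ and $t=o(s^2)$, every such scheme is asymptotically no better than a coin toss in the worst case. A message of $s^2$ bits from one group keeps the probability of a wrong decision at or below $5\epsilon$, for $\epsilon<1/10$. In between, the optimal worst-case error has order $\min[1,\epsilon\log\{s^2/(t+1)\}]$, provided that $\epsilon\le1$ and $s^2/(t+1)$ exceeds a fixed power of $2/\epsilon$.

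**Keywords:** Communication complexity; Maximin-projection learning; Optimal treatment regime; Orthogonal group; Whitening.

## 1. Introduction

A treatment regime learned at several centres is often intended for a centre that supplied no outcome data. Shi et al. (2018) proposed maximin-projection learning for this task, building on the maximin effects of Meinshausen and Bühlmann (2015). Each group first transforms its covariates to have identity covariance matrix. The groupwise coefficients are then aggregated on this scale. Finally, the new group standardizes its own covariates and applies the aggregated rule.

Within one group, standardization is only a change of parameters. Between groups it is a substantive step, because each group has selected one of many orthonormal coordinate systems, and the method treats the selections as the same. Suppose that treatment acts identically everywhere and that the covariance matrices agree to within one per cent. Can the groups select nearly the same coordinates on their own? If not, how much must they tell each other?

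The rotational freedom in whitening is reviewed by Kessy et al. (2018), and Auricchio et al. (2024) examine which whitenings are unaffected by the units of measurement. Separate whitening of source and target is also used in domain adaptation (Sun et al., 2016). There, Yair et al. (2019) observed that alignment through the identity matrix depends on where the covariance matrices lie, and they proposed a common reference matrix instead. The closest quantitative work is in matrix analysis. Kahan (1973), Mathias (1993) and Edelman and Mascarenhas (1995) found logarithmic dependence on the dimension in norm inequalities for triangular matrices and Cholesky factors. These results concern particular factorizations. They do not say whether another factorization, or a short message between the groups, could remove the difficulty.

We show that neither can, in the worst case over covariance matrices. Fix any list of $2^t$ whitening methods, and choose one after seeing the covariance matrices of all the groups, but not the treatment effects. Write $L=s^2/(t+1)$, where $s$ is the number of covariates. In the homogeneous model of Section 2, the best possible worst-case error probability lies between
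$$\frac{\epsilon\log L}{2\pi^2}\qquad\text{and}\qquad\frac{\epsilon\log L}{\pi^2},$$
up to additive terms $O\{\epsilon\log(2/\epsilon)\}$, as long as $L\ge1$ and the bounds stay below $1/2$. For any fixed error target below $1/2$ and any sufficiently small fixed $\epsilon$, the number of bits required is therefore of order $s^2$. This is the order of the number of entries in a covariance matrix. The main step is a bound on moments of order up to $s^2$, which lets one pair of covariance matrices defeat all $2^t$ methods at once.

Section 2 sets up the problem and gives a toy example. Section 3 states the lower bound and explains its geometry. Section 4 describes a coordination procedure, and Section 5 discusses the scope of the results. All proofs are in Sections A–C.

## 2. Preliminaries and a toy example

### 2.1. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\angle(x,y)\in[0,\pi]$ for the angle between two vectors. Let $\mathcal P_s$ be the set of positive definite $s\times s$ matrices, $s\ge2$. The metric of Thompson (1963) is
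$$\Delta(\Sigma,\Sigma')=\min\{r\ge0:e^{-r}\Sigma\preceq\Sigma'\preceq e^{r}\Sigma\}.$$
It is unchanged when the covariates of both groups undergo the same invertible linear map.

Groups $1,\ldots,G$ are used for training, and group $G+1$ is new. Fix $G\ge1$ and $0<\epsilon\le1$. The following conditions are assumed throughout.

(C1.) The covariates are $X_g=\Sigma_g^{1/2}\xi_g$, where $\Sigma_g\in\mathcal P_s$ and $\xi_g$ is spherically distributed, with identity covariance matrix and no atom at zero.

(C2.) In every group, the contrast between treatments 1 and 0 at covariate value $x$ is $\beta^Tx$, for the same $\beta\ne0$.

(C3.) $\Delta(\Sigma_g,\Sigma_{G+1})\le\epsilon$ for all $g$.

The regime $I(\beta^Tx>0)$ is thus optimal in all groups. We work with population quantities, so there is no estimation error.

A *root* is a Borel map $R:\mathcal P_s\to\mathbb R^{s\times s}$ with $R(\Sigma)^TR(\Sigma)=\Sigma$. It gives standardized covariates $R(\Sigma)^{-T}X$ and a standardized coefficient $R(\Sigma)\beta$. Shi et al. (2018) use $R(\Sigma)=\Sigma^{1/2}$. Suppose that the training groups use a root $R$ and the new group uses a root $R'$. Put $\beta_g=R(\Sigma_g)\beta$ for $g\le G$, and $\beta_{G+1}=R'(\Sigma_{G+1})\beta$. The maximin-projection regime is
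$$d_M(x)=I\{x^TR'(\Sigma_{G+1})^{-1}\beta^M>0\},\qquad \beta^M=\arg\max_{|w|\le1}\min_{g\le G}w^T\beta_g .$$
Let $\theta=\angle(\beta^M,\beta_{G+1})$. If the maximum is zero, we take $\beta^M=0$ and $\theta=\pi/2$.

By spherical symmetry, the percentage of correct decisions in the new group is
$$\mathrm{PCD}=1-\theta/\pi. \tag{1}$$
The value difference (VD) of $d_M$ over assigning everyone to treatment 0 is $\cos\theta$ times that of the optimal regime.

**Lemma 1.** *If $\angle(\beta_g,\beta_{G+1})\le\alpha<\pi/2$ for all $g\le G$, then $\theta\le\alpha$.*

For an integer $t\ge0$, a *$t$-bit menu* is a list of pairs of roots $(R_j,R'_j)$, $j=1,\ldots,2^t$, fixed in advance. A coordinator inspects $\Sigma_1,\ldots,\Sigma_{G+1}$ and announces $j$. The best achievable worst-case error is
$$\mathcal E(s,t,\epsilon)=\inf_{\text{menus}}\ \sup_{\Sigma_1,\ldots,\Sigma_{G+1}}\ \min_{j}\ \sup_{\beta\neq0}\ (1-\mathrm{PCD}), \tag{2}$$
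where the covariance matrices range over (C3). Our bounds do not depend on $G$. We write
$$L=s^2/(t+1).$$

*Remark 2.1.* Menus cover any deterministic conversation of at most $t$ bits between a training site and a new site that know their own covariance matrices. The index $j$ is the transcript, and each site's whitening is a function, assumed Borel, of the transcript and its own matrix.

### 2.2. A toy example

Take $s=2$, $G=1$ and $\beta=(1,-1)^T$. Both covariates have unit variance. Their correlation is $0.8$ in the training group and $0$ in the new group, a larger difference than (C3) allows, chosen to make the effect visible in two dimensions. Use the symmetric root, and change units by multiplying the second covariate by $\lambda$ in both groups.

For $2\times2$ matrices, $\Sigma^{1/2}$ is proportional to $\Sigma+(\det\Sigma)^{1/2}I$. Hence $\beta_1$ is proportional to $(1+3\lambda,-3-\lambda)^T$, whereas $\beta_2=(1,-1)^T$. It follows that
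$$\tan\theta=\frac{|\lambda-1|}{2(\lambda+1)}.$$

Table 1: Effect of a change of units on the maximin-projection regime

| $\lambda$ | Example | $\theta$ (deg) | PCD | Fraction of optimal VD |
|---|---|---|---|---|
| 1 | no change | 0 | 1 | 1 |
| 2.2 | kilograms to pounds | 10.6 | 0.941 | 0.983 |
| 12 | years to months | 22.9 | 0.873 | 0.921 |
| 100 | metres to centimetres | 26.1 | 0.855 | 0.898 |

With more covariates, much smaller differences between the groups suffice.

**Proposition 1.** *Let $s\ge6$ be even, and let all groups use the symmetric root. There is a model satisfying (C1)–(C3) with $1-\mathrm{PCD}\le\epsilon/(2\pi)$ for which the supremum of $1-\mathrm{PCD}$ over common changes of units is at least*
$$\min\Big\{\frac{\epsilon}{\pi^2}\log\frac{s}{\log s},\,1\Big\}-\frac{4+\log s}{2s}.$$

For fixed $\epsilon$ and large $s$, a change of units can therefore reverse almost every recommendation. One might hope to prevent this by choosing the units, or the root, with care.

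## 3. The need for coordination

### 3.1. A lower bound for all menus

**Theorem 1 (Lower bound).** *Assume (C1)–(C3). For every even $n$ with $6\le n\le s$,*
$$\mathcal E(s,t,\epsilon)\ge\min\Big\{\frac{\epsilon}{\pi^2}\log\frac n{\log n},\,\frac12\Big\}-\frac{4+\log n}{2n}-\frac{2\lceil\log_2n\rceil\,n^{1/2}}{L^{1/4}}. \tag{3}$$
*Consequently:*

*(a) there is an absolute constant $C$ such that*
$$\mathcal E(s,t,\epsilon)\ge\min\Big\{\frac{\epsilon\log L}{2\pi^2},\,\frac12\Big\}-C\epsilon\log\frac2\epsilon;$$

*(b) for fixed $\epsilon$, $\liminf\mathcal E(s,t,\epsilon)\ge1/2$ along every sequence with $L\to\infty$.*

*Remark 3.1.* A menu with $t=O(s\log s)$ can contain the Cholesky roots for all $s!$ orderings of the covariates. It can also contain principal component whitening with every choice of signs, and the symmetric root in every system of units formed from polynomially many options per covariate. By part (b), selecting the best of these after seeing all the covariance matrices still gives no guarantee beyond a coin toss. The same holds for any scheme that announces $o(s/\log s)$ principal components with $O(\log s)$ bits per entry.

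### 3.2. Geometrical explanation

The proof starts from a triangular matrix that almost preserves lengths but turns one vector through a large angle. The next lemma is a convenient form of the classical logarithmic growth of triangular truncation mentioned in Section 1.

**Lemma 2.** *Let $n\ge6$ be even, and let $0\le a\le(\epsilon/\pi)\log(n/\log n)$. There are an upper triangular $n\times n$ matrix $B$ with unit diagonal, and unit vectors $u,v$ with disjoint supports, such that $\|B^{\pm1}\|\le e^{\epsilon/2}$ and*
$$|Bu-u\cos a-v\sin a|\le\zeta_n:=(4+\log n)/n .$$

The matrices $I$ and $B^TB$ are close, but their Cholesky roots $I$ and $B$ send $u$ in different directions. Another root could undo this particular rotation, so we hide it in two ways. We replace each coordinate by a block of $m\approx s/n$ coordinates and rotate the blocks independently at random. We then move the pair of covariance matrices to a random location, so that neither group has a useful reference point.

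To undo the rotation, the roots would have to reproduce the random orthogonal matrices that link the blocks. Now cut the list of blocks into two consecutive parts, and rotate all blocks of one part by the same matrix $U$. The resulting changes of location commute with each other. Lemma 3 below shows that commuting operations are very poor at reproducing a random orthogonal matrix. The chance of achieving a fixed positive correlation is exponentially small in $m^2$, and this is the source of the threshold $s^2$.

## 4. Coordination procedure

### 4.1. Construction

The groups agree on reference matrices, as in Yair et al. (2019), but only for diagonal blocks. A reference matrix is named by a colour, which identifies it to anyone holding a nearby matrix. This device comes from zero-error coding with side information (Witsenhausen, 1976). It makes the length of the message independent of the condition number.

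For each $k$, fix a maximal subset of $\mathcal P_k$ whose points are more than 1 apart in the metric $\Delta$, and call these points *anchors*. Section B shows that they can be coloured with $2^{19k^2}$ colours so that anchors of the same colour are more than 6 apart.

Divide the covariates into $n$ consecutive blocks of size at most $k$. Each $\Sigma\in\mathcal P_s$ has a unique factorization
$$\Sigma=Z^T\,\mathrm{diag}\{S_1(\Sigma),\ldots,S_n(\Sigma)\}\,Z,$$
where $Z$ is block upper triangular with identity diagonal blocks. The procedure has three steps.

1. For each $i$, group 1 announces the colour of an anchor within distance 1 of $S_i(\Sigma_1)$. This takes at most $19sk$ bits in total.
2. A group with covariance matrix $\Sigma$ finds the anchor of that colour within distance 3 of $S_i(\Sigma)$. There is at most one. Let $A_i$ be its symmetric square root, or $A_i=I$ if there is none.
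3. The group uses the root
$$R(\Sigma)=\mathrm{diag}(P_1A_1,\ldots,P_nA_n)\,Z,\qquad P_i=\{A_i^{-1}S_i(\Sigma)A_i^{-1}\}^{1/2}. \tag{4}$$

If $t\ge19s$, we take $k=\min\{s,\lfloor t/(19s)\rfloor\}$ and $n=\lceil s/k\rceil$. If $t<19s$, no message is sent, and we take $n=s$ and $A_i=1$, which gives the Cholesky root. The message depends on $\Sigma_1$ alone. It can be published with the regime before the new group is known.

### 4.2. Statistical properties

**Theorem 2 (Upper bound).** *Assume (C1)–(C3). The procedure uses at most $t$ bits and satisfies*
$$1-\mathrm{PCD}\le\frac{\epsilon}{\pi^2}\log_+\min(s,L)+5\epsilon \tag{5}$$
*whenever the right-hand side is less than $1/2$. Here $\log_+=\max(\log,0)$.*

**Corollary 1.** *Assume (C1)–(C3).*

*(a) Fix $0<\delta<1/2$ and $0<\epsilon\le\delta/5$. Let $t^*(s)$ be the least $t$ with $\mathcal E(s,t,\epsilon)\le\delta$. There is $c=c(\epsilon,\delta)>0$ such that, for all $s$,*
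$$cs^2-1\le t^*(s)\le s^2 .$$

*(b) There are absolute positive constants $c_1,c_2,c_3$ such that, whenever $L\ge(2/\epsilon)^{c_3}$,*
$$c_1\min(1,\epsilon\log L)\le\mathcal E(s,t,\epsilon)\le c_2\min(1,\epsilon\log L).$$

*Remark 4.1.* The lower bound allows a coordinator who sees every covariance matrix. The upper bound uses a single message from one training group. In the range of part (b), the coordinator's additional knowledge improves the error by at most a constant factor.

## 5. Discussion

### 5.1. Transfer on the original scale

The results concern rules that are carried between groups on the standardized scale. The difficulty disappears if the coefficients $\beta_{g,0}$ of the original covariates are reported. Shi et al. (2018, Section 7.1) record a referee's proposal of this kind:
$$\beta^{M**}=\arg\max_{w^T\Sigma_{G+1}w=1}\ \min_{g\le G}\ w^T\Sigma_{G+1}\beta_{g,0}.$$
Under (C2), the Cauchy–Schwarz inequality shows that $\beta^{M**}$ is a positive multiple of $\beta$, so its PCD is 1. Later methods, such as that of Zhang et al. (2024), likewise compare the groupwise contrasts under the covariate distribution of the target.

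Shi et al. describe the rule based on $\beta^{M**}$ as not scale invariant, but their calculation holds $\beta_{g,0}$ fixed while transforming the covariates. When $X$ becomes $DX$, the coefficient becomes $D^{-T}\beta_{g,0}$ and the covariance matrix becomes $D\Sigma_{G+1}D^T$. The solution then becomes $D^{-T}\beta^{M**}$, and no decision changes. By Proposition 1, it is the rule based on groupwise symmetric roots that depends on the units.

### 5.2. Limitations and extensions

Theorem 1 is a worst-case result. Its covariance matrices are badly conditioned, and by Theorem 2 an unavoidable error of constant size requires a dimension exponential in $1/\epsilon$. The theorem rules out a uniform guarantee, and does not predict the error for a typical data set. It also requires the message to be chosen without knowledge of $\beta$.

Three questions remain open. First, the leading constants in Theorems 1 and 2 agree when $t+1=s^{o(1)}$, but differ by a factor of up to two for longer messages. Second, we have not determined the order of $\mathcal E$ when $L$ is below a fixed power of $2/\epsilon$. Third, Theorem 1 stops at error $1/2$. We do not know whether every menu with $t=o(s^2)$ suffers the nearly complete reversal of Proposition 1.

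## A. Proof of theorem 1

We use two classical facts, due to Weyl and Brauer, about the action $U\mapsto U^{\otimes q}$ of the orthogonal group $O(m)$ on $(\mathbb C^m)^{\otimes q}$ (Goodman and Wallach, 2009, Chapter 10).

- The inequivalent irreducible representations that occur are labelled by distinct partitions of the integers $q,q-2,\ldots$. There are therefore at most $2^q$ of them.
- The algebra of operators commuting with the action is spanned by $(2q-1)!!$ operators, one for each pairing of $2q$ points. The squared multiplicities therefore sum to at most $(2q-1)!!\le q^q$.

By the Cauchy–Schwarz inequality, the space is an orthogonal sum of at most $(2q)^{q/2}$ irreducible subspaces.

The next lemma gains a factor $d^{-1/2}$ from each irreducible subspace of dimension $d$, as in the theory of quasirandom groups (Gowers, 2008). It is similar in spirit to the result of Lombardi et al. (2024) that one query to a classical oracle cannot efficiently implement a general unitary.

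**Lemma 3.** *Let $\{T_U:U\in O(m)\}$ be a strongly continuous family of mutually commuting unitary operators on a complex Hilbert space $\mathcal H$. Let $W,W':(\mathbb C^m)^{\otimes q}\to\mathcal H$ be linear contractions. If $U$ has the Haar distribution, then*
$$m^{-q}\big|\mathrm E\,\mathrm{tr}\{(U^{\otimes q})^TW'^*T_UW\}\big|\le(2q/m^2)^{q/4}.$$
*The same bound holds without the transpose.*

*Proof.* Consider one irreducible subspace, with orthonormal basis $f_1,\ldots,f_d$, on which $U^{\otimes q}$ has matrix $\sigma(U)$. Its contribution to the expected trace is
$$\sum_{i,l}\langle W'f_i,\hat T_{il}Wf_l\rangle,\qquad\hat T_{il}=\mathrm E\{\overline{\sigma_{il}(U)}\,T_U\}. \tag{6}$$
The functions $d^{1/2}\sigma_{il}$ are orthonormal by Schur's relations. Bessel's inequality, applied to $U\mapsto T_U\xi$ for each $\xi\in\mathcal H$, gives
$$\sum_{i,l}\hat T_{il}^*\hat T_{il}\preceq d^{-1}I. \tag{7}$$

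The operators $\hat T_{il}$ and their adjoints all commute. By the Gelfand representation, they can be identified with continuous functions on a compact space. The norm of the block operator $(\hat T_{il})$ on $\mathcal H^d$ is then the supremum over that space of the norms of the resulting $d\times d$ matrices. By (7), each such matrix has Frobenius norm at most $d^{-1/2}$. Hence $\|(\hat T_{il})\|\le d^{-1/2}$.

The vectors $(Wf_l)_l$ and $(W'f_i)_i$ have norm at most $d^{1/2}$, so (6) has modulus at most $d^{1/2}$. There are at most $(2q)^{q/2}$ subspaces, and their dimensions sum to $m^q$. By the Cauchy–Schwarz inequality, the total is at most $(2q)^{q/4}m^{q/2}$. This proves the bound. For the last assertion, apply it to the family $T_{U^T}$ and use the fact that $U^T$ has the Haar distribution. ∎

### A.1. A distribution of covariance matrices

Fix $n$ as in the theorem. Put
$$m=\lfloor s/n\rfloor,\qquad a=\min\{(\epsilon/\pi)\log(n/\log n),\ \pi/2\},$$
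and take $B,u,v$ from Lemma 2.

Let $\mathcal N$ be the group of block upper triangular matrices with $n\times n$ blocks of size $m\times m$ and identity diagonal blocks. Left multiplication acts on the free entries by an affine map with determinant 1. It therefore preserves Lebesgue measure $dZ$ on $\mathcal N$.

Let $K=\mathrm{diag}(U_1,\ldots,U_n)$, where the $U_i$ are independent Haar matrices in $O(m)$. Write $dK$ for its distribution, and set
$$B_K=K(B\otimes I_m)K^T\in\mathcal N.$$
For $Z\in\mathcal N$, let $\Sigma(Z)=Z^TZ\oplus I_{s-nm}$. Since $\|B_K^{\pm1}\|\le e^{\epsilon/2}$,
$$\Delta\{\Sigma(Z),\Sigma(B_KZ)\}\le\epsilon. \tag{8}$$

We draw $Z$ from a box that is almost invariant in the sense of Følner (1955). With $\rho=4s^2$, define
$$F=\{Z\in\mathcal N:\|Z_{il}\|\le\rho^{\,l-i}\text{ for all }i<l\},\qquad d\mu=\frac{1_F(Z)\,1_F(B_KZ)}{\mathrm{vol}(F)}\,dZ\,dK .$$
The entries of $B$ have modulus at most 2. For $Z\in F$, it follows that
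$$\|(B_KZ)_{il}-Z_{il}\|\le2\sum_{p=i+1}^{l}\rho^{\,l-p}\le4\rho^{\,l-i-1}=s^{-2}\rho^{\,l-i}.$$
Thus $B_KZ\in F$ whenever $Z$ belongs to the box with all radii multiplied by $1-s^{-2}$. There are at most $s^2/2$ free entries. The total mass of $\mu$ is therefore at least $(1-s^{-2})^{s^2/2}\ge1/2$.

### A.2. A moment bound for one pair of roots

Given roots $R$ and $R'$, define the $s\times nm$ matrices
$$Q(Z)=R\{\Sigma(Z)\}\begin{pmatrix}Z^{-1}\\0\end{pmatrix},\qquad Q'(Z)=R'\{\Sigma(Z)\}\begin{pmatrix}Z^{-1}\\0\end{pmatrix}.$$
Both have orthonormal columns. Define the real $n\times n$ matrix $\Phi=\Phi(Z,K)$ by
$$y^T\Phi x=\frac1m\,\mathrm{tr}\big[\{Q'(B_KZ)K(y\otimes I_m)\}^TQ(Z)K(x\otimes I_m)\big],\qquad x,y\in\mathbb R^n. \tag{9}$$
Then $\|\Phi\|\le1$.

**Lemma 4.** *For every even $q\ge2$,*
$$\|v^T\Phi u\|_{L^q(\mu)}\le\gamma_q:=\lceil\log_2n\rceil\,(2q/m^2)^{1/4}.$$

*Proof.* First let $x,y$ be unit vectors, with $y$ supported on $\{1,\ldots,p\}$ and $x$ on $\{p+1,\ldots,n\}$. Partition $B$ at this cut into blocks $B_{11},B_{12},B_{22}$. Let $K_U$ be block diagonal, with $U$ in its first $p$ blocks and $I_m$ in the others. For an independent Haar matrix $U$, the product $KK_U$ has the same distribution as $K$. We may therefore replace $K$ by $KK_U$ in $\int(y^T\Phi x)^q\,d\mu$ and average over $U$.

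Fix $K$. Then $B_{KK_U}=H_UB^\circ$, where
$$H_U=K\begin{pmatrix}I&B_{12}B_{22}^{-1}\otimes U\\0&I\end{pmatrix}K^T,\qquad B^\circ=K\{\mathrm{diag}(B_{11},B_{22})\otimes I_m\}K^T .$$
These matrices belong to $\mathcal N$. The $H_U$ commute with one another, and $B^\circ$ does not depend on $U$. Also,
$$KK_U(y\otimes I_m)=K(y\otimes I_m)U,\qquad KK_U(x\otimes I_m)=K(x\otimes I_m).$$

Let $\mathcal H=L^2\{\mathcal N;(\mathbb C^s)^{\otimes q}\}$, with the unitary action $(\tau_Hf)(Z)=f(H^{-1}Z)$. Define isometries $V,V':(\mathbb C^m)^{\otimes q}\to\mathcal H$ by
$$(V\xi)(Z)=\frac{1_F(Z)}{\mathrm{vol}(F)^{1/2}}\{Q(Z)K(x\otimes I_m)\}^{\otimes q}\xi,$$
$$(V'\xi)(Z)=\frac{1_F(Z)}{\mathrm{vol}(F)^{1/2}}\{Q'(Z)K(y\otimes I_m)\}^{\otimes q}\xi .$$
Use the identity $(\mathrm{tr}\,A)^q=\mathrm{tr}\,A^{\otimes q}$ and the change of variable $Z\mapsto H_UB^\circ Z$. They give
$$\int\frac{1_F(Z)1_F(H_UB^\circ Z)}{\mathrm{vol}(F)}\{y^T\Phi(Z,KK_U)x\}^q\,dZ=m^{-q}\,\mathrm{tr}\{(U^{\otimes q})^TV'^*\tau_{H_U}\tau_{B^\circ}V\}.$$
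Apply Lemma 3 with $T_U=\tau_{H_U}$, $W=\tau_{B^\circ}V$ and $W'=V'$, and then average over $K$. Since $q$ is even, homogeneity in $x$ and $y$ yields
$$\|y^T\Phi x\|_{L^q(\mu)}\le(2q/m^2)^{1/4}|x||y|. \tag{10}$$
If the two supports lie in the opposite order, $U^{\otimes q}$ appears without the transpose, and (10) again holds.

Now bisect $\{1,\ldots,n\}$ repeatedly into intervals, using $\lceil\log_2n\rceil$ levels. Every ordered pair of distinct indices lies in $I\times J$ for exactly one ordered pair $(I,J)$ of sibling intervals. Since $u$ and $v$ have disjoint supports,
$$v^T\Phi u=\sum_{(I,J)}v_I^T\Phi u_J,$$
where a subscript denotes restriction to an interval. At each level, $\sum|v_I||u_J|\le1$ by the Cauchy–Schwarz inequality. The lemma follows from (10) and Minkowski's inequality. ∎

### A.3. Defeating the whole menu

Fix a $t$-bit menu, and let $\Phi_j$ be the matrix (9) for its $j$th pair. Let $q$ be the least even integer with $q\ge t+1$. The measure $\mu$ does not depend on $j$, so Lemma 4 gives
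$$\int\max_j|v^T\Phi_ju|^q\,d\mu\le2^t\gamma_q^q .$$
The mass of $\mu$ is at least $1/2$. Also $q\le2(t+1)$ and $m\ge s/(2n)$. Hence there is a point $(Z,K)$ at which
$$\max_j|v^T\Phi_ju|\le2\gamma_q\le\eta:=4\lceil\log_2n\rceil\,n^{1/2}L^{-1/4}. \tag{11}$$
We may assume $\eta<1$, since otherwise (3) is trivial. Note also that $\zeta_n<1$.

Give all training groups the covariance matrix $\Sigma(Z)$, and give the new group $\Sigma(B_KZ)$. Condition (C3) holds by (8). Fix any $j$. With $e_1,\ldots,e_m$ the standard basis of $\mathbb R^m$, consider the $m$ coefficient vectors $\beta=Z^{-1}K(u\otimes e_i)$, padded with zeros. Their standardized versions are
$$\beta_1=Q_j(Z)K(u\otimes e_i),\qquad\beta_{G+1}=Q'_j(B_KZ)K(Bu\otimes e_i).$$
These have lengths 1 and $|Bu|$, and $\beta^M=\beta_1$. By (9), the average of $\cos\theta$ over $i$ is $(Bu)^T\Phi_ju/|Bu|$.

Append one coordinate to $\Phi_ju$ to obtain a unit vector $w\in\mathbb R^{n+1}$, and append a zero to $Bu$ and to $v$. The average just computed is $\cos\angle(Bu,w)$, so $\theta\ge\angle(Bu,w)$ for some $i$. By (11) and Lemma 2,
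$$\angle(v,w)\ge\pi/2-\arcsin\eta,\qquad\angle(Bu,v)\le\pi/2-a+\arcsin\zeta_n .$$
The triangle inequality for angles gives
$$\theta\ge a-\arcsin\eta-\arcsin\zeta_n\ge a-\pi(\eta+\zeta_n)/2 .$$
Since $j$ and the menu were arbitrary, (1) and (2) give (3).

For part (b), let $L\to\infty$ in (3) with $n$ fixed, which is allowed because $s\ge L^{1/2}$. Then let $n\to\infty$.

For part (a), put $L_1=\min\{L,\exp(\pi^2/\epsilon)\}$, so that the leading term is $\epsilon\log L_1/(2\pi^2)$. If $\epsilon^5L_1^{1/2}<12$, the assertion is trivial for large $C$. Otherwise choose an even $n$ between $\epsilon^4L_1^{1/2}/2$ and $\epsilon^4L_1^{1/2}$. Then $6/\epsilon\le n\le s$ and $\log n\le\pi^2/(2\epsilon)$. Consequently,
$$\log\frac n{\log n}\ge\frac12\log L_1-O\Big(\log\frac2\epsilon\Big),\qquad\zeta_n=O\Big(\epsilon\log\frac2\epsilon\Big),\qquad\eta\le4\lceil\log_2n\rceil\epsilon^2=O(\epsilon).$$
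Substitution in (3) proves part (a). ∎

## B. Proofs of theorem 2 and corollary 1

*The colouring.* We count the anchors in $\mathcal P_k$ within distance 6 of a given anchor. By invariance of $\Delta$, we may move the given anchor to $I$. The matrices being counted then lie between $e^{-6}I$ and $e^6I$. If two of them satisfied $\|S-S'\|\le e^{-6}$, we would have $S\preceq2S'$ and $S'\preceq2S$, contradicting $\Delta(S,S')>1$. Comparing volumes in the space of symmetric matrices bounds their number by $(1+2e^{12})^{k^2}\le2^{19k^2}$. The anchors are countable, so greedy colouring succeeds with this many colours.

*Agreement on anchors.* Fix $g\le G$. Write $\Sigma=\Sigma_{G+1}$ and $\Lambda=\log(\Sigma^{-1/2}\Sigma_g\Sigma^{-1/2})$, so that $\|\Lambda\|\le\epsilon$. The path
$$\Sigma_z=\Sigma^{1/2}e^{z\Lambda}\Sigma^{1/2},\qquad0\le z\le1,$$
joins $\Sigma_{G+1}$ to $\Sigma_g$. It stays within $2\epsilon\le2$ of the covariance matrix of group 1.

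The Schur complements satisfy
$$y^TS_i(\Sigma)y=\min_x\,(x^T,y^T,0)\,\Sigma\,(x^T,y^T,0)^T,$$
where $x$ ranges over the first $i-1$ blocks. Hence $S_i$ does not increase $\Delta$. When a message is sent, every point of the path therefore recovers the anchors selected by group 1. The root (4) is then smooth along the path, and the eigenvalues of each $P_i$ lie in $[e^{-3/2},e^{3/2}]$. When no message is sent, the root is the Cholesky root, which is also smooth.

*The speed of rotation.* Let a dot denote differentiation in $z$. Put $M=\dot RR^{-1}$ and $E=M+M^T$. The direction of $R\beta$ moves with angular speed at most $\|M\|$. Since $E=R^{-T}\dot\Sigma_zR^{-1}$ and $-\epsilon\Sigma_z\preceq\dot\Sigma_z\preceq\epsilon\Sigma_z$, we have $\|E\|\le\epsilon$. The matrix $M$ is block upper triangular, so
$$2M=E+\tilde E+\mathrm{diag}(M_{ii}-M_{ii}^T),\qquad\tilde E_{il}=\mathrm{sgn}(l-i)E_{il}. \tag{12}$$

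We bound $\tilde E$ by the standard Fourier argument (cf. Mathias, 1993). With $\omega_p=(2p-1)\pi/n$,
$$\mathrm{sgn}(h)=\frac1n\sum_{p=1}^n\cot(\omega_p/2)\sin(h\omega_p)\qquad\text{for integers }|h|<n.$$
Indeed, for $h\ge1$ we have $\cot(\omega/2)\sin(h\omega)=1+2\sum_{l=1}^{h-1}\cos(l\omega)+\cos(h\omega)$, and $\sum_p\cos(l\omega_p)=0$ for $0<l<n$. Multiplying block $(i,l)$ by $\sin\{(l-i)\omega\}$ does not increase the norm, because the result is the imaginary part of a conjugation by a diagonal unitary matrix. Therefore
$$\|\tilde E\|\le\frac\epsilon n\sum_{p=1}^n|\cot(\omega_p/2)|\le\frac{4\epsilon}\pi\sum_{1\le p\le n/2}\frac1{2p-1}\le\frac{2\epsilon}\pi(2+\log n).$$

The last term of (12) vanishes for scalar blocks. Otherwise $M_{ii}=\dot P_iP_i^{-1}$, so $P_i\dot P_i+\dot P_iP_i=P_iE_{ii}P_i$. Solving this equation gives
$$M_{ii}=\int_0^\infty e^{-xP_i}P_iE_{ii}e^{-xP_i}\,dx,\qquad\|M_{ii}\|\le e^3\epsilon/2 .$$
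Thus $\|M\|\le(\epsilon/\pi)\log n+12\epsilon$. Integration along the path gives the same bound for $\angle(\beta_g,\beta_{G+1})$.

*The number of blocks.* If $t<19s$, then $n=s\le19L$. If $t\ge19s$ and $k<s$, then $t+1\le19s(k+1)\le38sk$, so $n\le2s/k\le76L$. If $k=s$, then $n=1$. In all cases,
$$\log n\le\log_+\min(s,L)+\log76 .$$
Since $12/\pi+(\log76)/\pi^2<5$, Lemma 1 and (1) prove (5). ∎

*Proof of corollary 1.* For (a), taking $t=s^2$ in (5) gives $\mathcal E\le5\epsilon\le\delta$. By Theorem 1(b), there is $L_0(\epsilon,\delta)$ such that $\mathcal E>\delta$ whenever $L>L_0$. Hence $t^*(s)+1\ge s^2/L_0$.

For (b), $\mathcal E$ is always at most 1 and at most twice the right-hand side of (5). This gives the upper bound. For the lower bound, choose $\epsilon_0$ so that $C\epsilon\log(2/\epsilon)\le1/4$ for all $\epsilon\le\epsilon_0$. For these $\epsilon$ and $c_3\ge4\pi^2C$, the remainder in Theorem 1(a) is at most half the leading term. For $\epsilon>\epsilon_0$, monotonicity in $\epsilon$ and Theorem 1(b) at $\epsilon_0$ give $\mathcal E\ge1/4$ once $c_3$ is large enough, since $L\ge2^{c_3}$. ∎

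## C. Proofs of lemmas 1 and 2 and proposition 1

*Proof of lemma 1.* The nonzero vectors within angle $\alpha$ of $\beta_{G+1}$ form a convex set. This set contains the point $z$ of least norm in the convex hull of $\beta_1,\ldots,\beta_G$. We have $z^T\beta_g\ge|z|^2$ for every $g\le G$. On the other hand, $\min_gw^T\beta_g\le w^Tz\le|z|$ for $|w|\le1$, and the second inequality is strict unless $w=z/|z|$. Hence $\beta^M=z/|z|$. ∎

*Proof of lemma 2.* Put $r=1-(\log n)/n$, and define
$$f(z)=\exp(\kappa\arctan z),\qquad\kappa=a/\operatorname{artanh}r .$$
Since $\operatorname{artanh}r\ge\frac12\log(n/\log n)$, we have $\kappa\le2\epsilon/\pi$. On the open unit disc, $|\mathrm{Re}\arctan z|<\pi/4$, so $|f|^{\pm1}\le e^{\epsilon/2}$. The Taylor coefficients of $f$ are real, $f(0)=1$ and $f(\mathrm ir)=e^{\mathrm ia}$.

Let $J$ be the backward shift on $\ell^2(\{0,1,\ldots\})$. The operator $f(J)$ is the transpose of multiplication by $f$ on the Hardy space. Both $f(J)$ and its inverse therefore have norm at most $e^{\epsilon/2}$. Both preserve the span of the first $n$ coordinates. Let $B$ be the restriction of $f(J)$ to this span, and let $\Pi$ be the orthogonal projection onto it. Then $B$ is real and upper triangular, has unit diagonal and satisfies $\|B^{\pm1}\|\le e^{\epsilon/2}$.

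The sequence $w=((\mathrm ir)^l)_{l\ge0}$ satisfies $f(J)w=e^{\mathrm ia}w$. Hence
$$B\Pi w=e^{\mathrm ia}\Pi w-\Pi f(J)(w-\Pi w). \tag{13}$$
Write $\Pi w=u_0+\mathrm iv_0$ with $u_0,v_0$ real. They are supported on the even and odd coordinates respectively, and $|v_0|=r|u_0|$. Since $r^n\le1/n$,
$$|w-\Pi w|^2=\frac{r^{2n}(1+r^2)}{1-r^{2n}}|u_0|^2\le\frac4{n^2}|u_0|^2 .$$
Set $u=u_0/|u_0|$ and $v=-v_0/|v_0|$. Taking real parts in (13) gives
$$|Bu-u\cos a-v\sin a|\le(1-r)+2e^{1/2}/n\le\zeta_n. \qquad∎$$

*Proof of proposition 1.* Apply Lemma 2 with $n=s$ and $a=\min\{(\epsilon/\pi)\log(s/\log s),\pi\}$. Give the training groups covariance matrix $B^TB$, give the new group covariance matrix $I$, and let $\beta=u$.

In the original units, $\beta_{G+1}=u$ and $\beta_1=e^{\Lambda/2}u$, where $\Lambda=\log(B^TB)$. The path $e^{z\Lambda/2}u$ has angular speed at most $\epsilon/2$, so $\theta\le\epsilon/2$.

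Now rescale the covariates by $D=\mathrm{diag}(\lambda,\lambda^2,\ldots,\lambda^s)$. The standardized coefficients become $\beta_{G+1}=u$ and $\beta_1=B_\lambda u$, where
$$B_\lambda=(DB^TBD)^{1/2}D^{-1}.$$
Since $B_\lambda^TB_\lambda=B^TB$, these matrices are bounded. Since $B_\lambda D$ is symmetric and positive definite, $B_\lambda$ has positive diagonal and $(B_\lambda)_{il}=\lambda^{i-l}(B_\lambda)_{li}$. Every limit point as $\lambda\downarrow0$ is thus an upper triangular root of $B^TB$ with nonnegative diagonal. By uniqueness of the Cholesky factor, $B_\lambda\to B$. Therefore
$$\theta\to\angle(Bu,u)\ge a-\arcsin\zeta_s\ge a-\pi\zeta_s/2,$$
and (1) completes the proof. ∎
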